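# Tight Exponents for the Price of Robustness in Private Distribution Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local randomizer tuned to the input law can be more accurate than one fixed in advance. We determine how large this advantage can be for squared-error estimation of a law on $K$ symbols, when privacy is required on a connected relation and any finite output alphabet is allowed. The *price of robustness* is the least factor within which one channel matches, at every law, the Cramér–Rao risk of the best channel for that law.

Under pure privacy, the price is at most $96K^{2/3}$ for every such relation and every $\varepsilon>0$. For each fixed $\varepsilon$, some relations have price at least $K^{2/3}/\mathrm{polylog}\,K$. For circulant relations the pure price is $O(\sqrt K)$, and it reaches $K^{1/2-o(1)}$ with $\varepsilon$ of order $\sqrt{\log K}$. For range-$H$ privacy on a path or cycle with $\varepsilon$ fixed, the price is bounded when $\delta=0$ and has order $\min\{\lceil K/H\rceil,\,1+\log(1/\delta)\}$ when $0<\delta<1$. The hard laws put most of their mass on one unknown symbol. On such laws, for our extremal relations and at least $K^4$ users, two rounds of pure privatization beat every noninteractive protocol by a factor $K^{2/3}/\mathrm{polylog}\,K$.

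## I. Introduction

In the local model of privacy, the randomizer is chosen before the data are seen, although its accuracy depends on the law that generates them. A designer can tune the channel to a nominal law, or can ask for one channel that serves all laws.

Zamani, Sadeghi, and Skoglund [1] study this choice when privacy is imposed only on a relation between inputs, such as all pairs within distance $H$. They prove that the ranking of invertible circulant channels does not depend on the input law. On a path with eleven symbols, they compare fixed designs with a distribution-specific oracle over a grid of channels. Their robust design lowers the worst-case risk by about 45% and raises the nominal risk by a factor of about 2.2.

This paper asks how large the gap between a fixed channel and the oracle can become when both are optimized over all private channels.

### A. Positioning and Novelty

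A minimax analysis compares channels at their least favorable laws. We compare them at every law, so a fixed channel must also do well where estimation is easy. The table gives the resulting price. Here $\varepsilon$ is fixed, except in the circulant lower bound.

| Relation | Privacy | Price of robustness |
|---|---|---|
| Worst connected relation | $\delta=0$ | $K^{2/3}$, up to polylogarithmic factors |
| Worst connected circulant relation | $\delta=0$, worst $\varepsilon$ | $K^{1/2+o(1)}$ |
| Range $H$ on a path or cycle | $\delta=0$ | $\Theta(1)$ |
| Range $H$ on a path or cycle | $0<\delta<1$ | $\Theta(\min\{\lceil K/H\rceil,1+\log(1/\delta)\})$ |
| Worst connected relation | worst $\delta$ | $\Theta(K)$ |

In the two polynomial lower bounds for pure privacy, the oracle needs only a square channel and the inverse estimator of [1]. The cyclic invariance in [1, Theorem 4] therefore depends on restricting the *channels* to be circulant. Symmetry of the privacy relation alone does not remove the value of knowing the law.

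### B. Related Work and Connections to Universal Mechanisms

Relation-restricted privacy is a form of metric, Blowfish, or context-aware privacy [2]–[4]. Estimation under such constraints is studied in [4], [5] through worst-case error. Sharp worst-case results for all-pairs privacy appear in [6], [7].

Duchi and Ruan [8] and Steinberger [9] study distribution-specific risk under all-pairs privacy. Apart from [1], the closest work is [9]. It shows in a binomial model that no single channel is optimal at every parameter, and it attains efficiency for scalar parameters in two rounds. For a different notion of utility, universally optimal mechanisms exist for counts [10] but not in general [11]; see [12] for metric privacy. We know of no earlier determination of the growth in $K$ or $\delta$ of the ratio studied here.

Interaction is known to help for some learning and testing problems [13], [14]. It does not improve the usual minimax rate for learning a discrete law under all-pairs privacy [15].

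We use several established ideas:

- sign patterns within blocks, from Hadamard response [16] and its block version [4];
- the clamped geometric channel [10];
- noise that makes the group-privacy inequalities tight, as in [17];
- the Chapman–Robbins bound [18] and the van Trees inequality [21];
- random dispersers [19] and random Cayley graphs [20].

### C. Contributions

1. We construct one pure channel within $96K^{2/3}$ of the oracle on any connected relation, with better bounds for circulant and range-$H$ relations (Theorem 1).
2. We show that the exponent $2/3$ is optimal for every fixed $\varepsilon$ (Theorem 2), and that the circulant exponent $1/2$ is optimal when $\varepsilon$ may grow (Theorem 3).
3. For fixed $\varepsilon$ and $0<\delta<1$, we determine the price of range-$H$ privacy up to constants. Its growth comes from support leakage (Theorem 4).
4. We derive a finite-sample separation between one and two rounds that covers arbitrary estimators (Corollary 2).

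## II. Privacy Model and Oracle Risk

Let $|\mathcal X|=K\ge2$, and let $\mathcal R$ be a symmetric relation on $\mathcal X$ whose graph is connected. Write $d$ for the graph distance and $D$ for the diameter. The range-$H$ relation on a path or cycle joins symbols at most $H$ positions apart. A relation on $\mathbb Z_K$ is *circulant* if it is translation invariant. For $\varepsilon>0$, put
$$
\gamma=e^\varepsilon,\qquad \theta=1-\gamma^{-1},\qquad k(x,S)=\gamma^{-d(x,S)},\qquad \Phi(x)=\sum_{y\in\mathcal X}k(x,y).
$$

A channel $M$ with a finite output alphabet is $(\varepsilon,\delta)$-private on $\mathcal R$ if its defect satisfies
$$
\sum_z\,[M(z\mid x)-\gamma M(z\mid x')]_+\le\delta\qquad\text{for all }(x,x')\in\mathcal R. \tag{1}
$$
It is *pure* if (1) holds with $\delta=0$. We impose no support radius, and we discard outputs that no input can produce.

A *decoder* is a family of real functions $w=(w_y)_{y\in\mathcal X}$ of the output such that $\mathbb E_xw_y=\mathbf 1\{x=y\}$ for all $x,y$. Define
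$$
R(\pi;M)=\min_w\sum_y\operatorname{Var}_\pi(w_y),
$$
with value $\infty$ if no decoder exists. Averaging the best decoder over $n$ reports gives mean squared error $R(\pi;M)/n$.

For a square invertible channel the decoder is unique, and this error is the inverse-estimation risk of [1, Theorem 2]. In general the output law is linear in $\pi$, so local and global unbiasedness coincide. Thus $R(\pi;M)$ is the Cramér–Rao risk at every strictly positive $\pi$.

The oracle risk and the price of robustness are
$$
R^*(\pi)=\inf_MR(\pi;M),\qquad \Lambda=\inf_M\ \sup_{\pi>0}\ \frac{R(\pi;M)}{R^*(\pi)},
$$
where both infima are over channels satisfying (1). The decoder may depend on $\pi$ in both risks. Only the channel must be fixed.

The first result shows that, near a point mass at $x$, the pure oracle risk is governed by $\Phi(x)$.

**Proposition 1.** Let $\delta=0$.

(a) For every pure channel, every decoder, and every $y$ with $\pi_y\le1/2$,
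$$
\operatorname{Var}_\pi(w_y)\ge\frac1{2\theta^2}\sum_x\pi_xk(x,y).
$$
Moreover, $R^*(\pi)\ge\theta^{-2}\sum_x\pi_x(\Phi(x)-1)$ for every $\pi$.

(b) For each $x$ there is a square invertible pure channel $P_x$ such that
$$
R(\pi;P_x)\le2^{11}\theta^{-4}\Phi(x)\qquad\text{whenever }\pi_x\ge1-1/K.
$$

*Proof.* See Appendix A.2.

## III. Block Randomizers

Let $\mathcal S$ be a partition of $\mathcal X$. For a block $S$ and $\xi\in\{\pm1\}^S$, set
$$
F_{S,\xi}(x)=\begin{cases}1/\gamma,&x\in S\text{ and }\xi_x=-1,\\ k(x,S),&\text{otherwise.}\end{cases}
$$
Choose weights $c_S>0$ with $\sum_Sc_Sk(x,S)\le1/2$ for all $x$. The *block randomizer* outputs $(S,\xi)$ with probability
$$
M(S,\xi\mid x)=c_S\,2^{-|S|}F_{S,\xi}(x) \tag{2}
$$
and otherwise outputs a blank symbol $\bot$.

Large blocks let many symbols share one weight. A block of large diameter, however, is reported by inputs that are far from some of its members, and this adds noise to their estimates. The next bound accounts for both effects.

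**Proposition 2.** For $\delta=0$ and every partition $\mathcal S$,
$$
\Lambda\le32B(\mathcal S),\qquad B(\mathcal S)=\max_x\sum_{S\in\mathcal S}\gamma^{\operatorname{diam}S}\,k(x,S),
$$
where diameters are measured in $d$.

*Proof.* See Appendix A.3.

For a general relation, we remove dense balls greedily and leave the remaining symbols as singletons.

**Theorem 1.** Let $\delta=0$ and $\varepsilon>0$.

(a) Every connected relation has $\Lambda\le96K^{2/3}$.

(b) If its graph is vertex transitive, in particular if it is circulant, then $\Lambda\le16\sqrt K+32$.

(c) For range-$H$ privacy on a path or cycle, $\Lambda\le96\gamma+64/\theta$ for all $K$ and $H$.

*Proof.* See Appendix A.4.

## IV. Lower Bounds for a Fixed Channel

Suppose an output is likely under every input in a set $S$. Privacy forces it to remain fairly likely near $S$. This adds noise when the law is concentrated near $S$, and it uses up probability in the rows near $S$. Condition (3) below says that no set avoids both costs. Write
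$$
I_{xy}(M)=\sum_z\frac{M(z\mid y)^2}{M(z\mid x)}.
$$

**Proposition 3.** Let $Y\subseteq\mathcal X$ have $N$ elements. Suppose a probability vector $u$ on $\mathcal X$ and a number $Q$ satisfy
$$
\frac{|S|}{N}\cdot\frac1N\sum_{x\in Y}\gamma^{d(x,S)}\le Q\sum_vu(v)k(v,S)\qquad\text{for all nonempty }S\subseteq Y. \tag{3}
$$
Then for every pure channel $M$ there is an $x\in Y$ with
$$
\sum_{y\in Y}I_{xy}(M)\le QN(1+\ln N). \tag{4}
$$
For this $x$ and every law with $\pi_x\ge1/2$,
$$
R(\pi;M)\ge\frac{N}{2Q(1+\ln N)}-1.
$$

*Proof.* See Appendix A.5.

### A. Nonhomogeneous Relations

We need a relation in which $Q$ and $\Phi$ are both small. Take a tree that branches by a factor of about $\gamma^3$ per level, and attach each symbol of $Y$ to a few random leaves.

Up to logarithmic factors, a set of density $\sigma$ then has $k(\cdot,S)\gtrsim\sigma^{1/3}$ on most of one level of the tree, and $k(\cdot,S)\gtrsim\sigma^{2/3}$ on most of $Y$. The product is $\sigma$, as (3) requires, while $\Phi$ is only about $K^{1/3}$ on $Y$.

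**Theorem 2.** Fix $\varepsilon>0$ and let $\delta=0$. There are $c,C>0$, depending only on $\varepsilon$, such that every sufficiently large $K$ admits a connected relation and a set $Y$ of symbols with the following properties.

(a) For every pure channel $M$ there is an $x\in Y$ such that $R(\pi;M)\ge cK/\log^7K$ whenever $\pi_x\ge1/2$.

(b) For every $x\in Y$, $R(\pi;P_x)\le CK^{1/3}\log^2K$ whenever $\pi_x\ge1-1/K$.

Consequently, $\Lambda\ge(c/C)K^{2/3}/\log^9K$.

*Proof.* See Appendix A.6.

### B. Circulant Relations

On an expander whose spectral ratio is $1/\gamma$, both exponents in the preceding sketch become $1/2$. Such an expander can be chosen circulant.

**Theorem 3.** Let $\delta=0$, $\ell=\lceil\sqrt{\ln K}\rceil$, and $\varepsilon=(\ln K)/(2\ell)$. There is a connected circulant relation on $\mathbb Z_K$ such that every pure channel $M$ has a symbol $x$ with
$$
R(\pi;M)\ge K^{1-o(1)},\qquad R(\pi;P_x)\le K^{1/2+o(1)}
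$$
whenever $\pi_x\ge1-1/K$. Hence $\Lambda\ge K^{1/2-o(1)}$.

*Proof.* See Appendix A.7.

## V. Approximate Privacy and Support Leakage

When $\delta>0$, some outputs may be impossible under the dominant symbol. This is the support leakage of [1], and it gives observations of rare symbols that the dominant symbol cannot contaminate.

Along a shortest path leaving the dominant symbol, the probability of these outputs can grow by a factor of about $\gamma$ per step. An output growing at exactly this rate measures only one linear combination of two consecutive symbols. To separate them, the channel must give up some growth. The oracle knows at which step to do so, whereas a fixed channel must provide for every step.

Let
$$
J=\Big\lceil\log_\gamma\Big(1+\frac{\gamma-1}{\delta}\Big)\Big\rceil,\qquad m=\min\{D,J\}.
$$

**Theorem 4.** Let $\varepsilon>0$ and $0<\delta<1$. Every connected relation satisfies
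$$
\frac{\theta^3}{256\gamma^2}(m-1)\le\Lambda\le\frac{256\gamma^2}{\theta^2}K.
$$
For range-$H$ privacy on a path or cycle, the factor $K$ can be replaced by $2m+3$.

*Proof.* See Appendix A.8.

We always have $\Lambda\ge1$, and the range-$H$ relation has diameter of order $\lceil K/H\rceil$. The two bounds therefore match.

**Corollary 1.** Fix $\varepsilon>0$. For range-$H$ privacy on a path or cycle, uniformly in $K$, $H$, and $\delta\in(0,1)$,
$$
\Lambda=\Theta\big(\min\{\lceil K/H\rceil,\ 1+\log(1/\delta)\}\big).
$$
The supremum of $\Lambda$ over connected relations and $\delta\in(0,1)$ is $\Theta(K)$. This order is attained on the cycle with $H=1$ and exponentially small $\delta$.

**Remark 1.** A large price requires a small $\delta$. Consider the channel that reveals $x$ with probability $\delta$ and is blank otherwise. Decode a revealed $x$ as $\pi+(e_x-\pi)/\delta$, where $e_x$ is the unit vector, and decode a blank as $\pi$. The risk is $(1-\|\pi\|_2^2)/\delta$, while $R^*(\pi)\ge1-\|\pi\|_2^2$ by the law of total variance. Hence $\Lambda\le1/\delta$, which is below 2.3 at the default $\delta=0.45$ of [1].

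## VI. Robust Learning and History-Dependent Adaptation

Choosing a fresh user's channel from earlier privatized reports preserves privacy [1, Proposition 8]. The next result shows that this can reduce the error by a polynomial factor.

Each of $n$ users holds an independent sample from $\pi$ and reports once. A protocol is *noninteractive* if all channels are fixed in advance. They may differ between users and may depend on a finite public seed that is independent of the data.

**Corollary 2.** Take the relation and the set $Y$ of Theorem 2. Let $n\ge K^4$ and
$$
\Pi=\{\pi:\ \pi_x\ge1-1/K\text{ for some }x\in Y\}.
$$
For constants $c,C>0$ depending only on $\varepsilon$, every noninteractive pure protocol and every estimator satisfy
$$
\sup_{\pi\in\Pi}\mathbb E\|\hat\pi-\pi\|_2^2\ge\frac{cK}{n\log^7K},
$$
while a two-round pure protocol achieves
$$
\sup_{\pi\in\Pi}\mathbb E\|\hat\pi-\pi\|_2^2\le\frac{CK^{1/3}\log^2K}{n}.
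$$

*Proof.* See Appendix A.9.

## VII. Discussion: Scope of the Bounds

The lower bounds on a fixed channel cover all channels, including square, support-constrained, and minimax designs. Our fixed channels use larger output alphabets, as does the oracle in Theorem 4. We do not determine the price when a support radius is imposed on both sides.

The hard laws are close to point masses, as is the nominal law in the path experiment of [1]. In Theorem 4 the rare masses tend to zero with $\delta$ held fixed. This order of limits explains why the price need not be continuous at $\delta=0$.

The constants and the powers of $\log K$ are not optimized. The largest circulant exponent at a fixed $\varepsilon$ remains open.

## VIII. Conclusion

The cost of choosing a randomizer without knowing the law depends strongly on the privacy relation. At fixed $\varepsilon$, it is bounded for pure range-$H$ privacy and has order $\log(1/\delta)$ on long paths and cycles with small $\delta>0$. Over all connected relations, its exponent under pure privacy is exactly $2/3$, and on the extremal examples one extra round recovers that factor up to logarithms.

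## Appendix A. Proofs of the Main Results

### A.1. Two Elementary Facts

**Completion.** *Suppose a nonnegative array has row sums $\mu(x)\le1/2$ and satisfies (1) with $\delta/2$ in place of $\delta$. Then assigning the remaining mass to $\bot$ gives an $(\varepsilon,\delta)$-private channel.*

For adjacent $x,x'$ we have $\mu(x')\le\gamma\mu(x)+\delta/2$. Therefore
$$
1-\mu(x)\le1-\mu(x')/\gamma+\delta/2\le\gamma(1-\mu(x'))+\delta/2,
$$
where the last step uses $\mu(x')\le\gamma/(\gamma+1)$. So $\bot$ adds at most $\delta/2$ to the defect.

**Subtraction.** *Fix $x_0$. If the coordinates $w_y$, $y\ne x_0$, are unbiased and pairwise orthogonal under $\mathbb E_\pi$, then*
$$
R(\pi;M)\le2\sum_{y\ne x_0}\mathbb E_\pi w_y^2. \tag{5}
$$

Indeed, $w_{x_0}=1-\sum_{y\ne x_0}w_y$ is unbiased, and its variance is at most $\sum_{y\ne x_0}\mathbb E_\pi w_y^2$.

### A.2. Proof of Proposition 1

**(a)** Write $M_x=M(\cdot\mid x)$. For adjacent $y,y'$, the likelihood ratio $M_y/M_{y'}$ lies in $[1/\gamma,\gamma]$ and has mean one under $M_{y'}$. Its variance is thus at most $(\gamma-1)(1-1/\gamma)$, that is,
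$$
\sum_z\frac{(M_y-M_{y'})^2}{M_{y'}}\le\gamma\theta^2. \tag{6}
$$
Unbiasedness and Cauchy–Schwarz give, for every $x$,
$$
1=\Big(\sum_z(w_y-\mathbb E_xw_y)(M_y-M_{y'})\Big)^2\le\operatorname{Var}_x(w_y)\sum_z\frac{(M_y-M_{y'})^2}{M_x}.
$$

If $x\ne y$, choose the neighbor $y'$ with $d(x,y')=d(x,y)-1$. Then $M_x\ge\gamma k(x,y)M_{y'}$, so $\operatorname{Var}_x(w_y)\ge k(x,y)/\theta^2$. If $x=y$, use (6) with $y$ and $y'$ exchanged to get $\operatorname{Var}_y(w_y)\ge1/(\gamma\theta^2)$.

Both claims now follow from
$$
\operatorname{Var}_\pi(w_y)=\sum_x\pi_x\operatorname{Var}_x(w_y)+\pi_y(1-\pi_y),
$$
using $\frac1{\gamma\theta^2}+\frac12=\frac{1+\gamma^{-2}}{2\theta^2}$ for the first.

**(b)** Let $S_0,\dots,S_r$ be the nonempty spheres around $x$, and put $n_j=|S_j|$. The clamped geometric channel on $\{0,\dots,r\}$ is the stochastic matrix
$$
G_{ij}=g_j\gamma^{-|i-j|},\qquad g_0=g_r=\frac{\gamma}{\gamma+1},\qquad g_j=\frac{\gamma-1}{\gamma+1}\quad(0<j<r).
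$$
Each $g_j$ is at least $\theta/2$. The Toeplitz matrix $(\gamma^{-|i-j|})$ has eigenvalues at least $\frac{\gamma-1}{\gamma+1}\ge\theta/2$, because $\frac{\gamma-1}{\gamma+1}$ is the minimum of its symbol, the Poisson kernel. Hence $\sigma_{\min}(G)\ge\theta^2/4$. With $\beta=\theta^2/8$, the matrix $G'=(G-\beta I)/(1-\beta)$ has $\sigma_{\min}(G')\ge\beta$.

Identify $S_j$ with $\mathbb Z_{n_j}$. For $v,z\in S_j$, let $A(0,z)=0$ and
$$
A(v,z)=\cos(2\pi vz/n_j)+\sin(2\pi vz/n_j)\qquad(v\ne0).
$$
For uniform $z$, the functions $A(v,\cdot)$ with $v\ne0$ have mean zero and are orthonormal. Define
$$
P_x(z\mid v)=\frac{G_{ij}-\beta\,\mathbf 1\{i=j\}\,(1-A(v,z)/2)}{(1-\beta)n_j},\qquad v\in S_i,\ z\in S_j.
$$
The rows sum to one, and the sphere index of the output follows the channel $G'$. For $i=j$ the numerator lies in $[g_j-2\beta,g_j]\subseteq[g_j/\gamma,g_j]$. Adjacent inputs lie in equal or consecutive spheres, so $P_x$ is pure.

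We now give a decoder. For $y\in S_j\setminus\{0\}$, the function
$$
w_y(z)=\frac{2(1-\beta)}{\beta}A(y,z)\mathbf 1\{z\in S_j\}
$$
is unbiased by orthonormality. For $z\in S_j$, put $u_i(z)=(G'^{-1})_{ji}$. Then $\mathbb E_vu_i=\mathbf 1\{v\in S_i\}$ and $\sum_iu_i(z)^2\le\beta^{-2}$. Decode the zero element of $S_i$ by $u_i-\sum_{y\in S_i\setminus\{0\}}w_y$. A square channel with a decoder is invertible.

The average of $\|w(z)\|_2^2$ over $z\in S_j$ is at most $(4n_j+2+8n_j)/\beta^2\le14n_j/\beta^2$. Also $P_x(z\mid v)\le\frac87\gamma^{-|i-j|}/n_j$. Thus, for $v\in S_i$,
$$
\mathbb E_v\|w\|_2^2\le2^{10}\theta^{-4}\sum_jn_j\gamma^{-|i-j|}.
$$
The sum equals $\Phi(x)$ when $v=x$ and is always at most $K$. The claim follows because $K(1-\pi_x)\le1\le\Phi(x)$. ∎

### A.3. Proof of Proposition 2

If one of two adjacent inputs belongs to $S$, both values of $F_{S,\xi}$ lie in $\{1/\gamma,1\}$. Otherwise both are given by $k(\cdot,S)$. In either case their ratio is at most $\gamma$. By completion, (2) defines a pure channel.

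For $y\in S$, let $w_y=2\xi_y/(\theta c_S)$ on outputs $(S,\xi)$, and let $w_y=0$ elsewhere. The value $F_{S,\xi}(x)$ depends on no sign other than $\xi_x$. It follows that $w$ is a decoder, that its coordinates are pairwise orthogonal under every input, and that
$$
\mathbb E_xw_y^2\le\frac{4k(x,S)}{\theta^2c_S}. \tag{7}
$$

Take $c_S=\gamma^{\operatorname{diam}S}/(2B)$, where $B=B(\mathcal S)$. These weights are admissible. Since $k(x,S)\le\gamma^{\operatorname{diam}S}k(x,y)$, we get $\mathbb E_xw_y^2\le8B\theta^{-2}k(x,y)$.

Let $x_0$ be a most probable symbol of $\pi$, so that $\pi_y\le1/2$ for all $y\ne x_0$. By (5) and Proposition 1(a),
$$
R(\pi;M)\le\frac{16B}{\theta^2}\sum_{y\ne x_0}\sum_x\pi_xk(x,y)\le32B\,R^*(\pi).\qquad∎
$$

### A.4. Proof of Theorem 1

**(a)** Start with $U=\mathcal X$. Suppose some $v\in\mathcal X$ and $\tau\in(0,1]$ give a set
$$
S=\{y\in U:k(v,y)\ge\tau\}\qquad\text{with }|S|\ge K^{1/3}\tau^{-2}.
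$$
Make $S$ a block, remove it from $U$, and repeat. By the triangle inequality, $\gamma^{\operatorname{diam}S}\le\tau^{-2}\le|S|K^{-1/3}$. These blocks therefore contribute at most $K^{2/3}$ to $B$.

When no such set remains, split $U$ into singletons. For every $x$,
$$
\sum_{y\in U}k(x,y)=\int_0^1|\{y\in U:k(x,y)\ge\tau\}|\,d\tau\le\int_0^1\min\{K,K^{1/3}\tau^{-2}\}\,d\tau\le2K^{2/3}.
$$
Thus $B\le3K^{2/3}$, and Proposition 2 applies.

**(b)** Here $\Phi$ is constant. The partition into singletons gives $\Lambda\le32\Phi$. The single block $\mathcal X$ with weight $1/2$ has risk at most $8K/\theta^2$ by (7), so Proposition 1(a) gives $\Lambda\le8K/(\Phi-1)$. Use the first bound if $\Phi\le1+\sqrt K/2$ and the second otherwise.

**(c)** Partition the alphabet into intervals of $H$ symbols, one of which may be shorter. Each has diameter at most one. A ball of radius $j$ is an arc of at most $2jH+1$ symbols, so
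$$
|\{S:d(x,S)\le j\}|\le2j+3. \tag{8}
$$
Since $k(x,S)=\theta\sum_{j\ge d(x,S)}\gamma^{-j}$,
$$
B\le\gamma\theta\sum_{j\ge0}(2j+3)\gamma^{-j}=3\gamma+2/\theta.\qquad∎
$$

### A.5. Proof of Proposition 3

Fix an output $z$ and put $f(v)=M(z\mid v)>0$. Order the values of $f$ on $Y$ as $f_1\ge\dots\ge f_N$, and choose $s$ maximizing $sf_s^2$. Let $S$ consist of the first $s$ symbols and put $\lambda=f_s$. Then
$$
\sum_{y\in Y}f(y)^2\le\sum_{i=1}^N\frac{s\lambda^2}{i}\le(1+\ln N)|S|\lambda^2.
$$
Privacy gives $f(v)\ge\lambda k(v,S)$ for every $v$. Applying this bound, then (3), and then this bound again,
$$
\frac1N\sum_{x,y\in Y}\frac{f(y)^2}{f(x)}\le(1+\ln N)\,\lambda\frac{|S|}N\sum_{x\in Y}\gamma^{d(x,S)}\le QN(1+\ln N)\sum_vu(v)f(v).
$$
Sum over $z$. Since $\sum_z\sum_vu(v)M(z\mid v)=1$, inequality (4) holds on average over $x\in Y$, and hence for some $x$.

For any decoder, Cauchy–Schwarz gives $1=(\mathbb E_yw_y)^2\le I_{xy}\,\mathbb E_xw_y^2$. Therefore
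$$
\mathbb E_x\|w\|_2^2\ge\sum_{y\in Y}\frac1{I_{xy}}\ge\frac{N}{Q(1+\ln N)}.
$$
Finally, $\sum_y\operatorname{Var}_\pi(w_y)\ge\pi_x\mathbb E_x\|w\|_2^2-1$. ∎

### A.6. Proof of Theorem 2

All implied constants depend only on $\varepsilon$.

**The relation.** Let $h$ be a large integer. Let $b_i$ be the largest power of two not exceeding $\gamma^{3i}$, and put $N=b_h$ and $n_i=N/b_i$. Then $n_i<2N\gamma^{-3i}$.

Build a tree with levels $0,\dots,h$. Level 0 has $N$ leaves, and level $i$ has one node for each of the $n_i$ consecutive groups of $b_i$ leaves. Each node is joined to the node one level higher whose group contains its own.

Put $t=\lceil\log_2(4N(h+1))\rceil=\Theta(h)$, and let $L$ be the least integer with
$$
\gamma^{3L}\ge2t^2(h+1). \tag{9}
$$
Then $\gamma^L=O(h)$, and $L\ge2$ for large $h$.

Add a set $Y$ of $N$ new vertices. Choose bijections $\sigma_1,\dots,\sigma_t$ from $Y$ to the leaves. Join each $y\in Y$ to each $\sigma_a(y)$ by a new path of $L$ edges, called a *connector*. The graph has $K_h=\Theta(NtL)$ vertices, and its edges form the relation.

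The bijections can be chosen to have the following property.

> **(P)** If $S\subseteq Y$ and $|S|\ge n_i$, then more than half of the level-$i$ nodes are within distance $L+i$ of $S$.

To see this, choose them independently and uniformly. Fix $S$ of size $n_i$ and a set of at most half of the level-$i$ nodes. One bijection maps all of $S$ below these nodes with probability at most $2^{-n_i}$. By a union bound, (P) fails with probability at most
$$
\sum_{i=0}^hN^{n_i}2^{n_i}2^{-tn_i}\le(h+1)\,2N2^{-t}\le1/2.
$$

**The bound on $\Phi$.** Fix $x\in Y$. A shortest path from $x$ to a leaf begins with one of $t$ connectors. It then alternates between leaf-to-leaf tree segments, which may be empty, and crossings through a vertex of $Y$.

From a given leaf there are at most $t^2$ crossings, each of length $2L$. There are at most $b_i\le\gamma^{3i}$ tree segments with top level $i$, each of length $2i$. Give each edge the weight $\gamma^{-3/2}$. The tree segments from a given leaf then have total weight at most $h+1$, so by (9),
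$$
\sum_{v\text{ leaf}}k(x,v)^{3/2}\le t\gamma^{-3L/2}(h+1)\sum_{a\ge0}\big(t^2\gamma^{-3L}(h+1)\big)^a\le\sqrt{2(h+1)}.
$$
Hölder's inequality gives
$$
\Sigma:=\sum_{v\text{ leaf}}k(x,v)\le\big(2N(h+1)\big)^{1/3}.
$$

A level-$i$ node $v$ satisfies $k(x,v)\le\gamma^ik(x,v')$ for each of its $b_i$ leaves $v'$. Level $i$ thus contributes at most $\gamma^i\Sigma/b_i\le2\gamma^{-2i}\Sigma$ to $\Phi(x)$. Exactly $t$ connectors end at each leaf, so the connector vertices, including $Y$, contribute at most $t\gamma^L\Sigma/\theta=O(h^2\Sigma)$. Hence
$$
\Phi(x)=O(N^{1/3}h^{7/3}). \tag{10}
$$

**Condition (3).** Let $u$ select a uniform level and then a uniform node of that level. Given a nonempty $S\subseteq Y$, let $i$ be the least level with $n_i\le|S|$. Minimality gives $|S|/N\le2\gamma^{3-3i}$. By (P),
$$
\sum_vu(v)k(v,S)\ge\frac{\gamma^{-L-i}}{2(h+1)}.
$$

For $i\le j\le h$, let $T_j=\{x\in Y:d(x,S)>2L+2j\}$. If $|T_j|\ge n_j$, then (P) gives a level-$j$ node within distance $L+j$ of both $S$ and $T_j$, which is impossible. So $|T_j|<n_j$, and in particular $T_h$ is empty. It follows that
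$$
\frac1N\sum_{x\in Y}\gamma^{d(x,S)}\le\gamma^{2L+2i}+\sum_{j=i}^{h-1}2\gamma^{-3j}\gamma^{2L+2j+2}=O(\gamma^{2L+2i}).
$$
The left side of (3) is therefore $O(\gamma^{2L-i})$, and (3) holds with $Q=O(h\gamma^{3L})=O(h^4)$.

**Choice of $h$.** Given a large $K$, take the largest $h$ with $K_h\le K$, and attach a path of $K-K_h$ new vertices to the root. This preserves all existing distances and adds $O(1)$ to $\Phi(x)$.

We have $h=\Theta(\log K)$ and $K=\Theta(Nh\log h)$. Proposition 3 gives risk $\Omega(N/h^5)=\Omega(K/\log^7K)$, which is (a). By (10), $\Phi(x)=O(K^{1/3}\log^2K)$, and Proposition 1(b) gives (b). ∎

### A.7. Proof of Theorem 3

Here $\gamma^\ell=\sqrt K$. Put $s=\lceil2\gamma^2\ln(2K)\rceil$, draw $g_1,\dots,g_s$ independently and uniformly from $\mathbb Z_K$, and join each $x$ to all $x\pm g_a$.

The nontrivial eigenvalues of the random-walk matrix $W$ are $s^{-1}\sum_a\cos(2\pi jg_a/K)$ for $j\ne0$. By Hoeffding's inequality, each exceeds $1/\gamma$ in absolute value with probability at most $2e^{-s/(2\gamma^2)}\le1/K$. Fix generators for which none does. The graph is then connected.

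If $d(S,T)>j$, then
$$
0=\langle\mathbf 1_T,W^j\mathbf 1_S\rangle\ge|S||T|/K-\gamma^{-j}\sqrt{|S||T|},
$$
so $|S||T|\le K^2\gamma^{-2j}$. Let $\sigma=|S|/K$ and let $X$ be uniform on $\mathbb Z_K$. Then $\Pr(\gamma^{d(X,S)}\ge a)\le\gamma^2/(\sigma a^2)$ for all $a>0$. Integrating and then applying Jensen's inequality,
$$
\mathbb E\,\gamma^{d(X,S)}\le\frac{2\gamma}{\sqrt\sigma},\qquad \mathbb E\,k(X,S)\ge\frac{\sqrt\sigma}{2\gamma}.
$$
Thus (3) holds with $Y=\mathbb Z_K$, uniform $u$, and $Q=4\gamma^2=K^{o(1)}$. Proposition 3 gives the first claim.

The degree is at most $2s\le6\gamma^2\ln(2K)$. Hence
$$
\Phi(x)\le\sum_{j<\ell}(2s/\gamma)^j+K\gamma^{-\ell}\le2\sqrt K\,\big(6\ln(2K)\big)^\ell=K^{1/2+o(1)}.
$$
Since $\theta\to1$, Proposition 1(b) gives the second claim. ∎

### A.8. Proof of Theorem 4

Put $\delta_j=\delta(\gamma^j-1)/(\gamma-1)$, so that
$$
\delta_{j+1}=\delta+\gamma\delta_j=\delta_j+\delta\gamma^j.
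$$
Then $J$ is the least $j$ with $\delta_j\ge1$. The intervals $E_j=[\delta_j,\delta_{j+1})\cap[0,1)$, for $0\le j<J$, partition $[0,1)$.

**A layered channel.** Take a family of disjoint blocks such that each $x$ has at most $\nu$ blocks with $d(x,S)<J$. On input $x$, the channel reveals $x$ with probability $\delta/4$. It outputs $(S,j,\xi)$ with probability
$$
\frac{|E_j|}{4\nu}\,2^{-|S|}F_{S,\xi}(x)\,\mathbf 1\{d(x,S)\le j\},
$$
and otherwise outputs $\bot$.

The nonblank mass is at most $1/2$. For adjacent $x,x'$, a block contributes to the defect only if $d(x,S)=j<J$ and $d(x',S)=j+1$. Its contribution is then at most $|E_j|\gamma^{-j}/(4\nu)\le\delta/(4\nu)$. Including the revealing outputs, the nonblank defect is at most $\delta/2$. By completion, the channel is $(\varepsilon,\delta)$-private.

There are two ways to decode a symbol $y$. The *direct* decoder equals $4/\delta$ when $y$ is revealed and zero otherwise. It has $\mathbb E_xw_y^2=(4/\delta)\mathbf 1\{x=y\}$.

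For the second, let $y\in S$ and let $g\ge0$ be bounded and supported in $[0,1)$, with $\int g>0$. Write $\bar g_j$ for its average on $E_j$. Set $w_y=8\nu\xi_y\bar g_j/(\theta\int g)$ on outputs $(S,j,\xi)$, and zero elsewhere. This is unbiased, and Jensen's inequality gives
$$
\mathbb E_xw_y^2\le\frac{16\nu\,k(x,S)}{\theta^2(\int g)^2}\int_{\delta_{d(x,S)}}^\infty g^2. \tag{11}
$$
Whichever decoders are chosen, those of distinct symbols are orthogonal under every input.

**Upper bounds.** Let $M$ be the layered channel of a partition into blocks of diameter at most one. Let $M'$ be any $(\varepsilon,\delta)$-private channel with a decoder $w'$, and write $\mathbb E'$ for its expectations.

Fix $y$. Let $q$ be the nonincreasing rearrangement of $|w'_y|$ under $M'(\cdot\mid y)$, defined on $[0,1)$ and extended by zero. Then $\int q\ge1$. Iterating (1) along a shortest path gives, for every event $A$,
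$$
M'(A\mid x)\ge k(x,y)\,[M'(A\mid y)-\delta_{d(x,y)}]_+.
$$
Integrating over the upper level sets of $(w'_y)^2$ yields
$$
\mathbb E'_x(w'_y)^2\ge k(x,y)\int_{\delta_{d(x,y)}}^\infty q^2. \tag{12}
$$

If $\int_0^\delta q\ge1/2$, then $\mathbb E'_y(w'_y)^2\ge1/(4\delta)$. The direct decoder then has $\mathbb E_xw_y^2\le16\,\mathbb E'_x(w'_y)^2$ for all $x$.

Otherwise take $g(s)=q(\delta+\gamma s)$, so that $\int g\ge1/(2\gamma)$. Let $S$ be the block of $y$ and let $j=d(x,S)$. Since $d(x,y)\le j+1$, (12) gives
$$
k(x,S)\int_{\delta_j}^\infty g^2=\gamma^{-j-1}\int_{\delta_{j+1}}^\infty q^2\le\mathbb E'_x(w'_y)^2.
$$
With (11), we obtain in both cases
$$
\mathbb E_xw_y^2\le64\nu\gamma^2\theta^{-2}\,\mathbb E'_x(w'_y)^2\qquad\text{for all }x.
$$

If $\pi_y\le1/2$, then $\operatorname{Var}'_\pi(w'_y)\ge\pi_y(1-\pi_y)\ge\pi_y^2$, so $\mathbb E'_\pi(w'_y)^2\le2\operatorname{Var}'_\pi(w'_y)$. Applying (5) at a most probable symbol gives
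$$
R(\pi;M)\le256\,\nu\gamma^2\theta^{-2}R^*(\pi).
$$
Singletons allow $\nu=K$. For range-$H$ privacy, (8) allows $\nu=2m+3$.

**Lower bound.** Assume $m\ge2$, since otherwise there is nothing to prove. Fix a private channel $M$ that has a decoder, and a path $x_0,\dots,x_m$ with $d(x_0,x_m)=m$. Let $A$ be the set of outputs that are impossible under $x_0$, and let $p_j$ be the restriction of $\gamma^{-j}M(\cdot\mid x_j)$ to $A$.

By (1), $\sum_z[p_{j+1}(z)-p_j(z)]_+\le\delta\gamma^{-j-1}$. Since $p_0=0$ and $p_m\ge0$, the total decrease along the sequence is at most the total increase. Therefore
$$
\sum_{j=0}^{m-1}\|p_{j+1}-p_j\|_1\le\frac{2\delta}{\gamma-1}.
$$
So for some $j\in\{1,\dots,m-1\}$, the vector $\varphi=M(\cdot\mid x_{j+1})-\gamma M(\cdot\mid x_j)$ satisfies
$$
\sum_{z\in A}|\varphi(z)|\le\frac{2\delta\gamma^j}{\theta(m-1)}.
$$

Let $\pi$ put mass $\eta$ on each of $x_j$ and $x_{j+1}$, mass $\eta^2$ on every other symbol except $x_0$, and the rest on $x_0$. Let $\rho$ be the output law. We let $\eta\to0$ with everything else fixed.

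Everywhere $|\varphi|\le\gamma\rho/\eta$, and outside $A$ the entries of $\rho$ stay bounded away from zero. Thus
$$
\sum_z\frac{\varphi(z)^2}{\rho(z)}\le\frac{2\delta\gamma^{j+1}}{\theta(m-1)\eta}+O(1).
$$
Every decoder has $\sum_zw_{x_{j+1}}(z)\varphi(z)=1$ and $\mathbb E_\pi w_{x_{j+1}}=\eta$. By Cauchy–Schwarz,
$$
R(\pi;M)\ge(1-o(1))\frac{\theta(m-1)\eta}{2\delta\gamma^{j+1}}. \tag{13}
$$

For the oracle, use the layered channel with the single block $S=\{x_j,x_{j+1}\}$ and $\nu=1$. Decode these two symbols with $g=\mathbf 1_{E_{j-1}}$, and decode the other symbols directly.

Since $j<J$, we have $|E_{j-1}|=\delta\gamma^{j-1}$. The bound (11) is then at most $16/(\theta^2\delta\gamma^{j-1})$ for every input, and it vanishes at $x_0$ because $d(x_0,S)=j$. Applying (5) at $x_0$,
$$
R^*(\pi)\le\frac{128\,\eta}{\theta^2\delta\gamma^{j-1}}+O(\eta^2). \tag{14}
$$
Divide (13) by (14) and let $\eta\to0$. ∎

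### A.9. Proof of Corollary 2

**One round.** Let $\bar M$ draw a uniform user index and the public seed, and output both together with a report from the corresponding channel. This channel is pure. By Proposition 3 and Appendix A.6, some $x\in Y$ has $\sum_{y\in Y}I_{xy}(\bar M)=O(Nh^5)$.

Give the masses $\pi_y$, for $y\in Y\setminus\{x\}$, independent cosine-squared priors on $[0,K^{-2}]$, and put the remaining mass on $x$. All resulting laws lie in $\Pi$. Each prior has Fisher information at most $40K^4$. The Fisher information of the whole transcript about $\pi_y$ is
$$
n\sum_z\frac{(\bar M(z\mid y)-\bar M(z\mid x))^2}{\sum_v\pi_v\bar M(z\mid v)}\le2nI_{xy}.
$$

The van Trees inequality [21] applies to a smooth prior that vanishes at its endpoints. It bounds the Bayes squared error of any estimator below by the reciprocal of the sum of the prior information and the mean Fisher information. Apply it to each $\pi_y$, conditionally on the other masses. Since $I_{xy}\ge1$ and $n\ge K^4$, the Bayes risk is at least
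$$
\sum_{y\in Y\setminus\{x\}}\frac1{42nI_{xy}}\ge\frac{(N-1)^2}{42n\sum_{y\in Y}I_{xy}}=\Omega\Big(\frac{K}{n\log^7K}\Big).
$$

**Two rounds.** The first $\lfloor n/2\rfloor$ users apply (2) with the single block $\mathcal X$ and weight $1/2$. Let $\hat x$ maximize the averaged decoder. Since $|w_y|\le4/\theta$ and the dominant symbol has mass at least $3/4$, Hoeffding's inequality shows that $\hat x$ is that symbol except with probability $2Ke^{-\Omega(n)}$.

The remaining users apply $P_{\hat x}$, and their inverse estimate is projected onto the simplex. Projection does not increase the error, and it bounds the loss by 2. By Theorem 2(b), the risk is at most
$$
O\big(K^{1/3}\log^2K/n\big)+4Ke^{-\Omega(n)}.
$$
The last term is $O(1/n)$ for $n\ge K^4$. ∎

## References

[1] A. Zamani, P. Sadeghi, and M. Skoglund. Support-constrained local randomizers for robust private distribution learning. arXiv:2611.30812, 2026.

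[2] K. Chatzikokolakis, M. E. Andrés, N. E. Bordenabe, and C. Palamidessi. Broadening the scope of differential privacy using metrics. In *Proc. PETS*, 2013.

[3] X. He, A. Machanavajjhala, and B. Ding. Blowfish privacy: Tuning privacy-utility trade-offs using policies. In *Proc. SIGMOD*, 2014.

[4] J. Acharya, K. Bonawitz, P. Kairouz, D. Ramage, and Z. Sun. Context-aware local differential privacy. In *Proc. ICML*, 2020.

[5] Z. Xiang, B. Ding, X. He, and J. Zhou. Linear and range counting under metric-based local differential privacy. arXiv:1909.11778, 2019.

[6] M. Ye and A. Barg. Asymptotically optimal private estimation under mean square loss. arXiv:1708.00059, 2017.

[7] M. Pan. Strict optimality of frequency and distribution estimation under local differential privacy. arXiv:2603.11523, 2026.

[8] J. C. Duchi and F. Ruan. The right complexity measure in locally private estimation: It is not the Fisher information. arXiv:1806.05756, 2018.

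[9] L. Steinberger. Efficiency in local differential privacy. arXiv:2301.10600, 2023.

[10] A. Ghosh, T. Roughgarden, and M. Sundararajan. Universally utility-maximizing privacy mechanisms. *SIAM Journal on Computing*, 41(6), 2012.

[11] H. Brenner and K. Nissim. Impossibility of differentially private universally optimal mechanisms. *SIAM Journal on Computing*, 43(5), 2014.

[12] N. Fernandes, A. McIver, C. Palamidessi, and M. Ding. Universal optimality and robust utility bounds for metric differential privacy. In *Proc. IEEE CSF*, 2022.

[13] S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *SIAM Journal on Computing*, 40(3), 2011.

[14] T. B. Berrett and C. Butucea. Locally private non-asymptotic testing of discrete distributions is faster using interactive mechanisms. arXiv:2005.12601, 2020.

[15] J. Acharya, C. L. Canonne, Y. Liu, Z. Sun, and H. Tyagi. Interactive inference under information constraints. *IEEE Transactions on Information Theory*, 68(1), 2022.

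[16] J. Acharya, Z. Sun, and H. Zhang. Hadamard response: Estimating distributions privately, efficiently, and with little communication. In *Proc. AISTATS*, 2019.

[17] J. Awan and S. Vadhan. Canonical noise distributions and private hypothesis tests. *Annals of Statistics*, 51(2), 2023.

[18] D. G. Chapman and H. Robbins. Minimum variance estimation without regularity assumptions. *Annals of Mathematical Statistics*, 22(4), 1951.

[19] M. Sipser. Expanders, randomness, or time versus space. *Journal of Computer and System Sciences*, 36(3), 1988.

[20] N. Alon and Y. Roichman. Random Cayley graphs and expanders. *Random Structures & Algorithms*, 5(2), 1994.

[21] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1(1–2), 1995.
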